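# The Price of Universal Moduli for the Robust Chinese Remainder Theorem under Unknown Non-Uniform Remainder Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust Chinese remainder theorem (CRT), the dynamic range depends on the whole vector of remainder error bounds, but the moduli are often fixed before this vector is known. This paper asks how much dynamic range is lost when one set of $L$ moduli must serve all error bound vectors in a window $[T,KT]^L$, where the base level $T$ may be chosen large. The loss is measured against a packing bound, and its least possible value as $K\to\infty$ is called the price of universality. We show that the price is governed by the possible reliability rankings of the remainder channels. It is finite if these rankings are single-peaked on a tree, for example if one fixed channel is always among the two most reliable. For each $L\ge3$, the converse is equivalent to the open conjecture of Cassels and Swinnerton-Dyer on products of $L$ linear forms. For three moduli, the price is exactly $8$ if the ranking is known, $28/3$ if only the most reliable channel is known, and $21/2$ if only the least reliable channel is known. It is at least $17$ if nothing is known. For fixed $L\ge3$ and an unknown ranking, a loss of $O((\log K)^{L-2}\log\log K)$ is achievable, whereas the classical common-factor design loses at least $K^{L-1}/L$.

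## I. Introduction

The Chinese remainder theorem (CRT) recovers an integer from its remainders modulo several moduli. When the remainders are noisy, robust CRT recovers the folding integers instead, which keeps the reconstruction error at the level of the remainder errors. The length of the largest interval $[0,D-1]$ on which this is guaranteed is called the *dynamic range*.

The classical source of robustness is a common factor of the moduli [2]. General moduli, with different bounds on different remainders, were treated in [3]. Robustness can also be gained by reducing the range. Under a uniform error bound, this tradeoff was determined for two moduli in [4] and for any number of moduli in [5]. Moduli selection was studied in [6], which includes two-modulus designs supporting several uniform error levels.

Guo and Xia [1] recently determined the dynamic range for given moduli and any vector of error bounds. Their examples show that the remainder channels are coupled, and that even permuting the error bounds can change the dynamic range greatly. This creates a design problem. Moduli such as wavelengths or sampling rates are built into the hardware, while the noise levels of the channels vary. Can one set of moduli be within a constant factor of optimal for all error bound vectors in an arbitrarily wide window? If so, what is the best constant?

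We call this constant the *price of universality*, and study it as a function of the set of rankings in which the channels may be ordered by reliability. We first prove that it equals the critical determinant of an explicit star body. The proof converts any lattice into nearly equal integer moduli.

We then show that the price is finite whenever the rankings are single-peaked on a tree, a notion introduced by Demange [7] in voting theory. The moduli come from totally real number fields, and their size is polynomial in the ratio $K$ of the ends of the window. We do not prove unconditionally that the tree condition is necessary. We prove that, for $L\ge3$ moduli, its necessity is *equivalent* to the conjecture of Cassels and Swinnerton-Dyer [8], [9] in dimension $L$.

Two further results are unconditional. For an unknown ranking, we achieve a loss polylogarithmic in $K$. For three moduli, we obtain the exact prices $8$, $28/3$ and $21/2$, together with a gap: the price is at most $14$ under the tree condition and at least $17$ otherwise.

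Several tools come from other areas. Number-field lattices are a standard way to serve many fading channels with one code [10], [11]. Our conversion of lattices into moduli is in the spirit of Davenport [12] and of the lifting construction in [13]. The arguments with diagonal orbits follow ideas in [8], [14], [15]. The polylogarithmic bound uses the removal method of Peres and Schlag [16], and its rate matches the rates obtained for multiplicative Diophantine approximation in [17], [18].

Section II sets up the problem. Section III derives the formula for the price, the tree condition and its converse. Section IV treats unknown rankings. Section V discusses special cases, and Section VI concludes.

*Notation:* The number $L\ge2$ of moduli is fixed. The norm $\|\cdot\|$ is the maximum norm or its operator norm, and $\mathbf 1$ is the all-one vector. Lattices have full rank in $\mathbb R^L$. A lattice *avoids* a set if it has no nonzero point in that set. We use Minkowski's two theorems and Mahler's criterion [19]. The latter says that the lattices of a given determinant avoiding a given open neighborhood of the origin form a compact set.

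## II. Problem Setup

Let $\mathbf m=(m_1,\ldots,m_L)$ be positive integer moduli, with least entry $m_{\min}$. An integer $N\ge0$ has folding integers $n_i(N)=\lfloor N/m_i\rfloor$ and remainders $r_i(N)=N-n_i(N)m_i$. The $i$-th remainder is observed with an integer error of magnitude at most $\tau_i\in\mathbb Z_{\ge0}$.

Call $N,N'\ge0$ *ambiguous* if their folding integer vectors differ and $|r_i(N)-r_i(N')|\le2\tau_i$ for all $i$. By [1, Lemma 1 and Theorem 3], the dynamic range is
$$
D_{\mathbf m}(\boldsymbol\tau)=\min\{\max(N,N'):N,N'\text{ are ambiguous}\}.\tag{1}
$$

Our benchmark is a Hamming-type count. Put
$$
V(\boldsymbol\tau)=\prod_i(2\tau_i+1)-\prod_i2\tau_i,\qquad
B_{\mathbf m}(\boldsymbol\tau)=\frac{\prod_i(m_i+2\tau_i)}{V(\boldsymbol\tau)}.
$$
Suppose that $k$ consecutive integers share a folding integer vector. Their observation set is a union of $k$ error boxes shifted successively by $\mathbf 1$, and each box adds at least $V(\boldsymbol\tau)$ integer points. Within the dynamic range, the observation sets are disjoint subsets of $\prod_i[-\tau_i,m_i-1+\tau_i]$. Hence $D_{\mathbf m}(\boldsymbol\tau)\le B_{\mathbf m}(\boldsymbol\tau)$.

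A *ranking* $\pi=(\pi_1,\ldots,\pi_L)$ lists the channels from the most reliable to the least reliable. For a nonempty set $\Pi$ of rankings, let
$$
\mathcal C_\pi=\{\mathbf b\in\mathbb R^L:0<b_{\pi_1}\le\cdots\le b_{\pi_L}\},\qquad
\mathcal C_\Pi=\bigcup_{\pi\in\Pi}\mathcal C_\pi .
$$

**Definition 1 (Price of universality).** Let $K\ge1$, and let $T$ be a positive integer. The *loss* of $\mathbf m$ on the window $[T,KT]^L$ is
$$
\max\left\{\frac{B_{\mathbf m}(\boldsymbol\tau)}{D_{\mathbf m}(\boldsymbol\tau)}:\boldsymbol\tau\in\mathbb Z^L\cap\mathcal C_\Pi\cap[T,KT]^L\right\}.
$$
Let $P_\Pi(K)$ be the infimum of the loss over all $\mathbf m$ and $T$. It is nondecreasing in $K$, and the *price* is $P_\Pi=\lim_{K\to\infty}P_\Pi(K)\in[1,\infty]$.

**Remark 1.** The bound $B_{\mathbf m}$ increases with the moduli. A loss of at most $p$ therefore means that, at every vector considered, no other moduli $m_i'\le m_i$ have more than $p$ times the dynamic range. Only the moduli are independent of $\boldsymbol\tau$. The decoder, such as [1, Algorithm 1], may use $\boldsymbol\tau$.

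**Remark 2.** Taking $T$ large corresponds to quantizing the remainders finely. Our constructions use this freedom, and their windows lie well below the moduli. They make no claim about windows that start at a fixed level, such as $\tau_i=0$.

**Definition 2 ([7]).** A ranking $\pi$ is *single-peaked* on a tree $\mathcal G$ with vertex set $\{1,\ldots,L\}$ if every initial segment $\{\pi_1,\ldots,\pi_k\}$ induces a connected subgraph. The set $\Pi$ satisfies the *tree condition* if all its rankings are single-peaked on one tree.

**Example 1.** A star allows exactly the rankings in which its center is first or second, with no restriction on the other channels. A path allows the rankings in which the error bounds increase in both directions away from an unknown best channel. In contrast, for $L\ge3$ the set
$$
\Pi^*=\{\pi:\{\pi_1,\pi_2,\pi_3\}=\{1,2,3\}\}\tag{2}
$$
violates the tree condition, since the tree would have to contain the triangle on $\{1,2,3\}$.

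## III. The Exact Price of Universality

We first express the dynamic range through a lattice and show that every lattice can be approximated in this way. This gives a formula for the price, which we then use to study when the price is finite.

### A. The Lattice Induced by the Moduli

Let $\Lambda_{\mathbf m}=m_1\mathbb Z\times\cdots\times m_L\mathbb Z$. Let $Z_{\mathbf m}(\boldsymbol\tau)$ be the least value of $|v_L|$ over all nonzero $\mathbf v\in\Lambda_{\mathbf m}$ satisfying
$$
|v_i-v_j|\le2\tau_i+2\tau_j\quad\text{for all }i,j.\tag{3}
$$
For uniform bounds, a similar reformulation appears in [5].

**Lemma 1.** We have $Z_{\mathbf m}(\boldsymbol\tau)\le D_{\mathbf m}(\boldsymbol\tau)$. If $t=\max_i\tau_i$ satisfies $4t<m_{\min}$, then also $D_{\mathbf m}(\boldsymbol\tau)\le(1+4t/m_{\min})Z_{\mathbf m}(\boldsymbol\tau)$.

*Proof.* For an ambiguous pair, put
$$
v_i=m_i\bigl(n_i(N)-n_i(N')\bigr)=N-N'-\bigl(r_i(N)-r_i(N')\bigr).
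$$
This vector is nonzero, satisfies (3), and has $|v_L|\le\max(N,N')$. The first claim follows from (1).

Conversely, let $\mathbf v$ attain $Z_{\mathbf m}(\boldsymbol\tau)$. Some entry exceeds $4t$ in magnitude, so by (3) all entries are nonzero and have the same sign. Assume that they are positive. Then $v_L\ge m_{\min}$.

The intervals $[v_i-2\tau_i,v_i+2\tau_i]$ and $[\min_jv_j,\max_jv_j]$ meet pairwise, so they contain a common integer $s$. Put $N=\max_jv_j$ and $N'=N-s$. The numbers $N-v_i$ and $N'$ lie in $[0,4t]$, so they equal $r_i(N)$ and $r_i(N')$. These remainders differ by $s-v_i$, and $n_i(N)>0=n_i(N')$. Thus the pair is ambiguous, and $D_{\mathbf m}(\boldsymbol\tau)\le N\le v_L+4t$. ∎

From now on, points of $\mathbb R^L$ are written as $\mathbf x=(x_1,\ldots,x_{L-1},z)$, with the convention $x_L=0$. For a positive vector $\mathbf b$, let $\sigma(\mathbf b)=\sum_i\prod_{j\ne i}b_j$ and define the open convex body
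$$
\mathcal K_{\mathbf b}=\{\mathbf x:\ |x_i-x_j|<b_i+b_j\ \text{ for }1\le i<j\le L,\quad |z|<1/\sigma(\mathbf b)\}.
$$
A lattice is *$\Pi$-admissible* if it avoids $\mathcal K_{\mathbf b}$ for every $\mathbf b\in\mathcal C_\Pi$. Since $V(\boldsymbol\tau)=\int_0^1\sigma(2\boldsymbol\tau+s\mathbf 1)\,ds$, we have
$$
\sigma(2\boldsymbol\tau)\le V(\boldsymbol\tau)\le\sigma(2\boldsymbol\tau+\mathbf 1).\tag{4}
$$
For $S,p>0$, let $\Gamma(\mathbf m,S,p)$ be the image of $\Lambda_{\mathbf m}$ under the map
$$
x_i=\frac{v_i-v_L}{S},\qquad z=\frac{pS^{L-1}}{\prod_jm_j}\,v_L.\tag{5}
$$
This lattice has determinant $p$.

### B. Constructing Moduli from a Lattice

**Lemma 2.** Let $\Lambda$ be a lattice of determinant $p$. For every sufficiently large integer $R$ and every integer $T\ge R^{2L^2}$, there are integer moduli $m_i=2TR^2(1+O(1/R))$ such that
$$
\Gamma(\mathbf m,2T,p)=(I+O(1/R))\Lambda',
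$$
where $\Lambda'$ is $\Lambda$ or its reflection under $z\mapsto-z$. The implied constants depend only on $\Lambda$.

*Proof.* Write $\Lambda=G^{-1}\mathbb Z^L$, where $G$ has columns $G_1,\ldots,G_L$ and $|\det G|=1/p$. Round $RG_i$ to an integer vector $\mathbf g_i$. For large $R$ these vectors are independent.

Let $\mathbf q_j$ be an integer point $\sum_{i\le j}c_i\mathbf g_i$, with $0\le c_i\le1$, whose coefficient $c_j$ is positive and as small as possible. Then $\mathbf q_1,\ldots,\mathbf q_L$ is a basis of $\mathbb Z^L$, with $\|\mathbf q_j\|=O(R)$ and $\mathbf g_j\in\mathbb Z\mathbf q_1+\cdots+\mathbb Z\mathbf q_j$. Define
$$
\mathbf w_i=R\mathbf g_i+\mathbf q_{i+1}\quad(i<L),\qquad
\mathbf w_L=\mathbf q_1-\sum_{i<L}\mathbf w_i .
$$
The vectors $\mathbf q_1,\mathbf w_1,\ldots,\mathbf w_{L-1}$ have a unitriangular matrix in the basis $(\mathbf q_j)$. Hence they form a basis of $\mathbb Z^L$, and so do $\mathbf w_1,\ldots,\mathbf w_L$. Define integers $\omega_i$ by
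$$
\mathbf g_L=\sum_i\omega_i\mathbf w_i=\omega_L\mathbf q_1+\sum_{i<L}(\omega_i-\omega_L)\mathbf w_i .
$$
Since $\mathbf w_i=R^2G_i+O(R)$ for $i<L$, Cramer's rule gives
$$
|\omega_L|=p^{-1}R^{2L-1}(1+O(1/R)),\qquad \omega_i-\omega_L=O(R^{2L-2}).
$$
Changing the signs of $G_L$ and $\mathbf g_L$, with the $\mathbf w_i$ unchanged, reflects $\Lambda$ and negates all $\omega_i$. We may therefore assume that all $\omega_i$ are positive.

Put $S=2T$. Let $Q$ be the multiple of $\prod_i\omega_i$ nearest to $SR^{2L+1}/p$. Since $T\ge R^{2L^2}$, the relative rounding error is $O(1/R)$. The moduli are
$$
m_i=Q/\omega_i=SR^2(1+O(1/R)).
$$

A real vector $\mathbf v$ lies in $\Lambda_{\mathbf m}$ if and only if
$$
\sum_i\frac{v_i}{m_i}\mathbf w_i=\sum_{i<L}\frac{v_i-v_L}{m_i}\mathbf w_i+\frac{v_L}{Q}\mathbf g_L
$$
lies in $\mathbb Z^L$. By (5), the right side is $G'\mathbf x$, where $G'$ has the columns
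$$
\frac{S}{m_i}\mathbf w_i=G_i+O(1/R)\quad(i<L),\qquad
\frac{\prod_jm_j}{pS^{L-1}Q}\,\mathbf g_L=G_L+O(1/R).
$$
Thus $\Gamma(\mathbf m,S,p)=G'^{-1}\mathbb Z^L$ with $G'=G+O(1/R)$. ∎

**Lemma 3.** Suppose that $\Lambda$ avoids $\mathcal K_{\mathbf b}$ for every $\mathbf b\in\mathcal C_\Pi\cap[1,K]^L$. Then $P_\Pi(K)\le\det\Lambda$.

More precisely, let $p'>\det\Lambda$. For every integer $T\ge CK^{2L^3}$, there are moduli $m_i\le CK^{2L}T$ with loss at most $p'$ on $[T,KT]^L$. Here $C$ depends only on $\Lambda$ and $p'$.

*Proof.* Choose $\varepsilon>0$ with $p=(1+\varepsilon)^L\det\Lambda<p'$. Apply Lemma 2 to $(1+\varepsilon)\Lambda$, with $R=\lceil C_1K^L\rceil$ and $C_1$ large.

Let $\mathbf b\in\mathcal C_\Pi\cap[1,K]^L$. The body $\mathcal K_{\mathbf b}$ is symmetric under $z\mapsto-z$. It lies in the ball of radius $2K$ and contains the open ball of radius $1/(LK^{L-1})$. A matrix $I+O(1/R)$ therefore maps its closure into $(1+\varepsilon)\mathcal K_{\mathbf b}$. Hence $\Gamma(\mathbf m,2T,p)$ avoids the closure of $\mathcal K_{\mathbf b}$.

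Taking $\mathbf b=\boldsymbol\tau/T$ and using (5), we obtain $Z_{\mathbf m}(\boldsymbol\tau)\ge\prod_im_i/(p\,\sigma(2\boldsymbol\tau))$. By Lemma 1 and (4),
$$
\frac{B_{\mathbf m}(\boldsymbol\tau)}{D_{\mathbf m}(\boldsymbol\tau)}\le p\prod_i\left(1+\frac{2\tau_i}{m_i}\right)=p\bigl(1+O(K/R^2)\bigr)\le p'.\qquad∎
$$

### C. A Formula for the Price

**Theorem 1.** For every nonempty set $\Pi$ of rankings,
$$
P_\Pi=\inf\{\det\Lambda:\Lambda\text{ is }\Pi\text{-admissible}\},
$$
where $\inf\emptyset=\infty$. For each fixed $p>P_\Pi$, a loss of at most $p$ is achieved for every $K$ with $T$ and the moduli bounded by a polynomial in $K$.

*Proof.* Lemma 3 shows that $P_\Pi$ is at most the infimum. It also gives the last claim once the formula is proved.

For the reverse inequality, let $P_\Pi<p<\infty$. For each positive integer $k$, choose $\mathbf m$ and $T$ with loss at most $p$ on $[T,k^2T]^L$.

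We first show that the moduli are large. Put $t=k^2T$. If $m_{\min}\le2t$, then $0$ and $m_{\min}$ are ambiguous under $t\mathbf 1$. Thus $D_{\mathbf m}(t\mathbf 1)\le m_{\min}$, while (4) gives $B_{\mathbf m}(t\mathbf 1)\ge2t/L$. In all cases, therefore, $m_{\min}\ge2k^2T/(Lp)$.

Let $S=2kT$ and $\Gamma_k=\Gamma(\mathbf m,S,p)$. Fix $\mathbf b\in\mathcal C_\Pi$ and put $\tau_i=\lceil kTb_i\rceil$. For large $k$, this vector lies in $\mathcal C_\Pi$ and in the window. Moreover, $\tau_i\to\infty$ and $\tau_i/m_{\min}\to0$. Lemma 1 and (4) give
$$
Z_{\mathbf m}(\boldsymbol\tau)\ge(1-o(1))\frac{B_{\mathbf m}(\boldsymbol\tau)}p\ge(1-o(1))\frac{\prod_im_i}{pS^{L-1}\sigma(\mathbf b)} .
$$
Hence $\Gamma_k$ avoids $(1-o(1))\mathcal K_{\mathbf b}$. By Mahler's criterion, a subsequence of $(\Gamma_k)$ converges to a lattice of determinant $p$. The limit is $\Pi$-admissible because each $\mathcal K_{\mathbf b}$ is open. ∎

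### D. Finite Price under the Tree Condition

For a lattice $\Lambda$, put
$$
\operatorname{Nm}\Lambda=\inf_{\mathbf y\in\Lambda\setminus\{\mathbf 0\}}|y_1\cdots y_L|,\qquad
\Delta_L=\inf\{\det\Lambda:\operatorname{Nm}\Lambda\ge1\}.
$$
Let $\mathbb F$ be a totally real number field of degree $L$, with embeddings $\phi_1,\ldots,\phi_L$. Let $\mathfrak M\subset\mathbb F$ be a free abelian group of rank $L$, and let $d$ be an invertible real diagonal matrix. A lattice of the form
$$
d\,\{(\phi_1(\alpha),\ldots,\phi_L(\alpha)):\alpha\in\mathfrak M\}\tag{6}
$$
is called *algebraic*. Taking for $\mathfrak M$ the ring of integers gives $\Delta_L\le\sqrt{\operatorname{disc}\mathbb F}<\infty$.

For a tree $\mathcal G$, define
$$
F_{\mathcal G}(\mathbf x)=z\prod_{\{i,j\}\in\mathcal G,\ i<j}(x_i-x_j).
$$
Its $L$ factors form a unimodular system of coordinates.

**Lemma 4.** If $\pi$ is single-peaked on $\mathcal G$ and $\mathbf b\in\mathcal C_\pi$, then $|F_{\mathcal G}|<2^{L-1}$ on $\mathcal K_{\mathbf b}$.

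*Proof.* Each $\pi_k$ with $k\ge2$ is adjacent to an earlier channel in the ranking. These $L-1$ edges are distinct, so they are all the edges of $\mathcal G$. On $\mathcal K_{\mathbf b}$, the factor belonging to $\pi_k$ has magnitude less than $2b_{\pi_k}$. Finally, $\prod_{k\ge2}b_{\pi_k}\le\sigma(\mathbf b)$. ∎

For lower bounds, we attach to each ranking the unimodular coordinates
$$
\Phi_\pi\mathbf x=(y_1,\ldots,y_{L-1},z),\qquad y_k=x_{\pi_{k+1}}-x_{\pi_1}.\tag{7}
$$
Let $A$ be the group of positive diagonal matrices of determinant one. Let $A^+\subset A$ be the semigroup given by $a_1\ge\cdots\ge a_{L-1}$, with no further condition on $a_L$. Fix $a_*\in A^+$ for which these inequalities are strict, and define
$$
X_\pi(\Lambda)=\bigcap_{k\ge0}\overline{a_*^kA^+\Phi_\pi\Lambda}.
$$

**Lemma 5.** If $\Lambda$ is $\{\pi\}$-admissible, then $X_\pi(\Lambda)$ is nonempty, compact, connected and $A$-invariant. Every $\Gamma\in X_\pi(\Lambda)$ has $\det\Gamma=\det\Lambda$ and $\operatorname{Nm}\Gamma\ge1$.

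*Proof.* Let $0<t_1\le\cdots\le t_{L-1}$. Take $b_{\pi_{k+1}}=t_k$ and let $b_{\pi_1}\to0$. The resulting bodies $\mathcal K_{\mathbf b}$ cover the box $|y_k|<t_k$, $|z|<1/\prod_kt_k$. Hence every lattice in $A^+\Phi_\pi\Lambda$ avoids $(-1,1)^L$.

By Mahler's criterion, $X_\pi(\Lambda)$ is a nested intersection of nonempty compact connected sets, so it has these three properties. It is $A$-invariant because, for each $a\in A$, we have $aa_*^k\in A^+$ for all large $k$.

Every member of $X_\pi(\Lambda)$ avoids $(-1,1)^L$. Any vector whose coordinate product has magnitude less than one can be moved into this cube by $A$. Hence $\operatorname{Nm}\Gamma\ge1$. ∎

**Theorem 2.** Every nonempty $\Pi$ satisfies $P_\Pi\ge\Delta_L$. If $\Pi$ satisfies the tree condition, then
$$
\Delta_L\le P_\Pi\le2^{L-1}\Delta_L<\infty .
$$

*Proof.* The lower bound follows from Theorem 1 and Lemma 5. For the upper bound, take a lattice with $\operatorname{Nm}\ge1$, identify its coordinates with the factors of $F_{\mathcal G}$, and stretch $z$ by $2^{L-1}$. The result is $\Pi$-admissible by Lemma 4, and Theorem 1 applies. ∎

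### E. Necessity of the Tree Condition

We use the classical fact that an orbit $A\Lambda$ is compact if and only if $\Lambda$ is algebraic [14], [20]. In particular, there are countably many compact orbits of each determinant. The following conjecture is open for every $L\ge3$.

**Conjecture $\mathrm{CSD}_L$ ([8], [9]).** Every lattice $\Lambda\subset\mathbb R^L$ with $\operatorname{Nm}\Lambda>0$ is algebraic.

The next two lemmas do not assume the conjecture.

**Lemma 6.** Let $\Lambda$ be $\{\pi\}$-admissible, and suppose that all lattices in $X_\pi(\Lambda)$ are algebraic. Then there are linear forms
$$
f_k=y_k+\sum_{j<k}u_{kj}y_j,\qquad k=1,\ldots,L-1,\tag{8}
$$
such that the image of $\Lambda$ under $(f_1,\ldots,f_{L-1},z)$ belongs to $X_\pi(\Lambda)$.

*Proof.* Sierpiński's theorem [21, Theorem 6.1.27] says that a compact connected Hausdorff space has no partition into countably many nonempty closed sets other than the trivial one. Hence $X=X_\pi(\Lambda)$ is a single compact orbit.

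We claim that, for some $\delta>0$,
$$
\Gamma\in X,\quad g\Gamma\in X,\quad\|g-I\|<\delta\quad\Longrightarrow\quad g\in A.\tag{9}
$$
Otherwise there are counterexamples with $g_n\to I$ and $\Gamma_n\to\Gamma\in X$. The orbit map $A\to X$ is open, so $\Gamma_n=c_n\Gamma$ and $g_n\Gamma_n=c_n'\Gamma$ with $c_n,c_n'\to I$ in $A$. Then $c_n'^{-1}g_nc_n$ lies in the discrete stabilizer of $\Gamma$ and tends to $I$. Thus $g_n\in A$ for large $n$, a contradiction.

Take $k$ large. For each $a\in a_*^kA^+$, we can then choose $g(a)\in\mathrm{SL}_L(\mathbb R)$, uniformly as close to $I$ as we wish, with $g(a)a\Phi_\pi\Lambda\in X$. If $a'$ is close to $a$, then (9) applies to $g(a')a'a^{-1}g(a)^{-1}$. The coset $Ag(a)a$ is therefore locally constant. Since $a_*^kA^+$ is connected, it is a fixed coset $Ah$, and $h\Phi_\pi\Lambda\in X$.

The relation $g(a)\in Aha^{-1}$ gives $h_{ii}>0$ and
$$
\frac{|h_{ij}|}{h_{ii}}\cdot\frac{a_i}{a_j}=\frac{|g(a)_{ij}|}{g(a)_{ii}}\le1\qquad(a\in a_*^kA^+).
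$$
For $i\ne j$, the ratio $a_i/a_j$ is unbounded on $a_*^kA^+$ unless $j<i\le L-1$. All other off-diagonal entries of $h$ therefore vanish. Dividing each row of $h$ by its diagonal entry is multiplication by an element of $A$, and it gives (8). ∎

**Lemma 7.** Let $\Lambda$ be $\Pi$-admissible, and suppose that $X_\pi(\Lambda)$ consists of algebraic lattices for every $\pi\in\Pi$. Then the forms (8), as functions of $\mathbf x$, are independent of $\pi$ up to order and scalar factors. Moreover, $\Pi$ satisfies the tree condition.

*Proof.* Fix a nonzero $\mathbf x_0\in\Lambda$. By Lemma 6 and (6), the map $\mathbf x\mapsto z(\mathbf x)/z(\mathbf x_0)$ identifies $\mathbb Q\Lambda$ with a totally real subfield of $\mathbb R$ of degree $L$. The maps $f_k(\mathbf x)/f_k(\mathbf x_0)$ are its compositions with the other $L-1$ embeddings. This description does not involve $\pi$, which proves the first claim.

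Fix one ordering $f_1,\ldots,f_{L-1}$ of these forms. Write $f_k=\sum_{i=1}^Lc_{ki}x_i$ in the unique way with $\sum_ic_{ki}=0$, and let $J_k=\{i:c_{ki}\ne0\}$. Then $f_k$ is a linear combination of differences $x_i-x_j$ with $i,j\in J_k$.

Expand the nonzero determinant of $f_1,\ldots,f_{L-1}$ by multilinearity. Some term is nonzero, so we can choose one pair from each $J_k$ such that the $L-1$ differences are independent. These pairs are the edges of a spanning tree.

By (8), an initial segment $J$ of any $\pi\in\Pi$ contains $J_k$ for $|J|-1$ indices $k$. It thus contains $|J|-1$ edges of the tree, and is connected. ∎

**Theorem 3.** For each $L\ge3$, the following statements are equivalent.

1. Conjecture $\mathrm{CSD}_L$ holds.
2. For every nonempty $\Pi$, the price $P_\Pi$ is finite if and only if $\Pi$ satisfies the tree condition.
3. The set $\Pi^*$ in (2) has infinite price.

*Proof.* Assume 1. If $P_\Pi<\infty$, then Theorem 1 provides a $\Pi$-admissible lattice. By Lemma 5 and the conjecture, Lemma 7 applies to it. Together with Theorem 2, this proves 2. Example 1 shows that 2 implies 3.

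Now suppose that 1 fails, and let $\Lambda_0$ be a non-algebraic lattice with $\operatorname{Nm}\Lambda_0\ge1$. The set $X=\overline{A\Lambda_0}$ is compact, and all its members have $\operatorname{Nm}\ge1$. The orbit itself is not compact, so there is a lattice $\Gamma\in X\setminus A\Lambda_0$. Choose $g_n\to I$ with $g_n\Gamma\in A\Lambda_0$. For large $n$, the matrix $g_n$ is not diagonal.

Let $\varepsilon_n>0$ be the largest magnitude of an off-diagonal entry of $g_n$. Along a subsequence, this entry has a fixed position $(i,j)$ and a fixed sign. Let $c_n\in A$ have $i$-th entry $\varepsilon_n^{-1/2}$, $j$-th entry $\varepsilon_n^{1/2}$, and all other diagonal entries one. Conjugation by $c_n$ multiplies the $(i,j)$ entry by $\varepsilon_n^{-1}$ and every other entry by at most $\varepsilon_n^{-1/2}$, and it fixes the diagonal. Hence
$$
c_ng_nc_n^{-1}\to I\pm E_{ij},
$$
where $E_{ij}$ is a matrix unit. Along a further subsequence, $c_n\Gamma\to\Gamma'\in X$, and then $(I\pm E_{ij})\Gamma'\in X$.

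After permuting the coordinates and possibly changing one sign, every nonzero point of $\Gamma'$ therefore satisfies
$$
|y_1y_2y_3\cdots y_L|\ge1,\qquad |y_1(y_2-y_1)y_3\cdots y_L|\ge1 .
$$
Identify $y_k=x_{k+1}-x_1$ for $k<L$, and $y_L=z$. Since $L\ge3$, the two products are $|F_{\mathcal G_1}|$ and $|F_{\mathcal G_2}|$. Here $\mathcal G_1$ is the star centered at $1$, and $\mathcal G_2$ is obtained from it by replacing the edge $\{1,3\}$ with $\{2,3\}$.

A ranking in $\Pi^*$ is single-peaked on $\mathcal G_2$ if $\pi_3=1$, and on $\mathcal G_1$ otherwise. By Lemma 4, stretching $z$ by $2^{L-1}$ makes $\Gamma'$ a $\Pi^*$-admissible lattice. Thus 3 fails. ∎

**Remark 3.** For $L=3$, the set $\Pi^*$ contains all six rankings, and $\mathrm{CSD}_3$ implies Littlewood's conjecture [8]. A proof that three moduli have infinite price under an unknown ranking would therefore prove Littlewood's conjecture.

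## IV. Moduli for an Unknown Ranking

Without the tree condition, we can still make the loss grow very slowly. We need one lattice that avoids small boxes in all the coordinate systems (7) at once.

In this section, a *box* is a set $\{\mathbf y:|y_i|\le t_i\}$. Its *size* is $\prod_it_i$, and its *aspect ratio* is $\max_it_i/\min_it_i$. Constants depend only on $L$.

**Lemma 8.** There is a constant $c>0$ with the following property. For every integer $\ell\ge3$, some lattice $\Lambda$ with $\det\Lambda\le2$ is such that every $\Phi_\pi\Lambda$ avoids all boxes of aspect ratio at most $2^\ell$ and size at most $c/(\ell^{L-2}\log\ell)$.

*Proof.* Put $\varepsilon=c_0/(\ell^{L-2}\log\ell)$ and $h=\lceil L\log_2(2/\varepsilon)\rceil$, where $c_0>0$ is small.

*Step 1: dyadic boxes.* A box has *level* $k$ if its size is $\varepsilon$ and $t_i=2^{-k_i}t$, with integers $k_i$ satisfying $\min_ik_i=0$ and $\max_ik_i=k$. There are $O((k+1)^{L-2})$ such boxes. Every box of size at most $2^{-L}\varepsilon$ and aspect ratio at most $2^\ell$ lies in a box of level at most $\ell$. It suffices to avoid the latter.

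The *shell* of a level-$k$ box $\mathcal B$ is its part with $\|\mathbf y\|>t/2$. If $k\ge1$, the rest of $\mathcal B$ lies in a box of level $k-1$, obtained by halving the longest sides and then dilating. Thus a lattice avoids all boxes of level at most $k$ if it avoids the level-zero cube and all shells of levels $1,\ldots,k$. We also use the enlarged shell
$$
\widehat{\mathcal B}=\{\mathbf y\in2\mathcal B:\|\mathbf y\|\ge t/4\}.
$$

We look for $\Lambda=g\mathbb Z^L$, with $g$ in the cube $\mathcal S_0$ of $L\times L$ matrices centered at $I$ with side $\rho$. Fix $\rho$ so small that $1/2\le\det g\le2$ on $\mathcal S_0$ and
$$
\|\Phi_\pi(g'-g)\mathbf a\|\le2^{-s-2}\|\Phi_\pi g\mathbf a\|\tag{10}
$$
for all $\pi$ and $\mathbf a$, whenever $g,g'$ lie in a subcube of side $2^{-s}\rho$. For small $c_0$, all the lattices $\Phi_\pi g\mathbb Z^L$ avoid the level-zero cube.

*Step 2: one box.* Fix $\Phi=\Phi_\pi$, a box $\mathcal B$ of level $k$, a subcube $\mathcal Q$ of side $2^{-s}\rho$, and $g_0\in\mathcal Q$. Assume either that $s=0$, or that $k\ge s+h$ and $\Phi g_0\mathbb Z^L$ avoids all boxes of level $s$. We claim that, for $g$ uniform in $\mathcal Q$,
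$$
\Pr\bigl(\Phi g\mathbb Z^L\cap\widehat{\mathcal B}\ne\emptyset\bigr)=O(\varepsilon).\tag{11}
$$

Call $\mathbf a\in\mathbb Z^L$ *relevant* if $\Phi g\mathbf a\in\widehat{\mathcal B}$ for some $g\in\mathcal Q$. By (10), a relevant vector has $\Phi g_0\mathbf a\in3\mathcal B'$, where $\mathcal B'$ has half-sides $t_i'=\max(t_i,2^{-s}t)$.

There are $O(\prod_it_i')$ relevant vectors. For $s=0$, they are nonzero integer vectors of norm $O(t)$, so their number is $O(t^L)$. For $s>0$, write $\mathcal B'=\lambda\mathcal B''$ with $\mathcal B''$ of level $s$. Then $\lambda^L\ge2^{k-s}\ge2^h$, so $\lambda\ge2/\varepsilon$. The first minimum of $\Phi g_0\mathbb Z^L$ with respect to $\mathcal B''$ is at least one. By Minkowski's second theorem, the last minimum is at most $2/\varepsilon$. Thus $\mathcal B'$ contains $L$ independent lattice vectors, and $L\mathcal B'$ contains a fundamental domain. Comparing volumes gives the count.

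Fix a relevant $\mathbf a$. Its norm is at least a constant multiple of $t$. The coordinates of $g\mathbf a$ are independent, and each has density at most $1/(2^{-s}\rho\|\mathbf a\|)$. Hence $\Phi g\mathbf a$ has density $O((2^{-s}t)^{-L})$. By (10), it is supported in a cube of side $2^{-s}t$. Therefore
$$
\Pr(\Phi g\mathbf a\in2\mathcal B)=O\Bigl(\prod_i\frac{\min(t_i,2^{-s}t)}{2^{-s}t}\Bigr)=O\Bigl(\frac{\varepsilon}{\prod_it_i'}\Bigr).
$$
Summing over the relevant vectors proves (11).

*Step 3: removal.* For $j=1,\ldots,\lceil\ell/h\rceil$, divide $\mathcal S_{j-1}$ into cubes of side $2^{-jh}\rho$. Remove each cube containing a matrix $g$ for which some $\Phi_\pi g\mathbb Z^L$ meets a shell of level in $((j-1)h,jh]$. Let $\mathcal S_j$ be the union of the remaining cubes.

By (10), every matrix in a removed cube gives a lattice meeting the corresponding enlarged shell. Put $j'=\max(j-2,0)$. By Step 1, the estimate (11) applies to each cube of $\mathcal S_{j'}$, with $s=j'h$. Summing over rankings and boxes gives
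$$
\operatorname{vol}(\mathcal S_{j-1}\setminus\mathcal S_j)\le\theta\operatorname{vol}(\mathcal S_{j'}),\qquad
\theta=O\bigl(\varepsilon h(\ell+h)^{L-2}\bigr)=O\bigl(c_0\log^{L-1}(1/c_0)\bigr).
$$
Choose $c_0$ so that $\theta\le1/4$. Induction then gives $\operatorname{vol}(\mathcal S_j)\ge\frac12\operatorname{vol}(\mathcal S_{j-1})>0$. Any matrix in the last set proves the lemma, with $c=2^{-L}c_0$. ∎

**Theorem 4.** For each $L\ge3$ there is a constant $C_L$ such that, for every nonempty $\Pi$ and every $K\ge16$,
$$
P_\Pi(K)\le C_L(\log K)^{L-2}\log\log K .
$$

*Proof.* For $\mathbf b\in\mathcal C_\pi\cap[1,K]^L$, the body $\Phi_\pi\mathcal K_{\mathbf b}$ lies in the box with half-sides $2b_{\pi_2},\ldots,2b_{\pi_L},1/\sigma(\mathbf b)$. This box has size at most $2^{L-1}$ and aspect ratio at most $2LK^L$.

Apply Lemma 8 with $\ell=\lceil\log_2(2LK^L)\rceil$, and dilate the lattice by $(2^{L-1}c^{-1}\ell^{L-2}\log\ell)^{1/L}$. The dilated lattice avoids all these bodies and has determinant $O(\ell^{L-2}\log\ell)$. Lemma 3 completes the proof. ∎

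## V. Special Cases and Connections

### A. Two Moduli

For $L=2$, the bodies $\mathcal K_{\mathbf b}$ with $\mathbf b\in\mathcal C_\Pi$ have union $\{|x_1z|<1\}$. Theorem 1 and the classical value $\Delta_2=\sqrt5$ [19] give $P_\Pi=\sqrt5$ for every $\Pi$. Thus the ranking plays no role for two moduli. The extremal lattice comes from the golden ratio, which also underlies the Fibonacci designs in [6].

### B. Three Moduli

We use Swinnerton-Dyer's computer-assisted classification [23], which extends Davenport's theorem [22].

**Fact ([22], [23]).** A lattice $\Lambda\subset\mathbb R^3$ with $\det\Lambda<17\operatorname{Nm}\Lambda$ is algebraic. If $\det\Lambda<12\operatorname{Nm}\Lambda$, then $\Lambda$ has the form (6) with $\mathfrak M=\mathbb Z[2\cos(2\pi/7)]$ or $\mathfrak M=\mathbb Z[2\cos(2\pi/9)]$. The ratio $\det\Lambda/\operatorname{Nm}\Lambda$ is then $7$ or $9$, respectively.

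For $L=3$, the forms (8) are $y_1$ and $y_2-\xi y_1$ for some real $\xi$. Define
$$
\kappa(\xi)=\max\left\{\tfrac43|1-\xi|,\ |1+\xi|\right\}.
$$

**Lemma 9.** Fix a ranking $\pi$ of three channels, with coordinates (7).

(i) If $0\le\xi\le1$ and $\mathbf b\in\mathcal C_\pi$, then $|y_1(y_2-\xi y_1)z|<\kappa(\xi)$ on $\mathcal K_{\mathbf b}$.

(ii) If $\Lambda$ is $\{\pi\}$-admissible and $\det\Lambda<12$, then Lemma 6 applies, and the resulting $\xi$ satisfies $\det\Lambda\ge7\kappa(\xi)$.

*Proof.* Write $\beta_k=b_{\pi_k}$.

(i) For $\mathbf x\in\mathcal K_{\mathbf b}$, the intervals $[x_i-b_i,x_i+b_i]$ have a common point $s$. Put $v_k=x_{\pi_k}-s$, so that $|v_k|\le\beta_k$. By symmetry, assume that $y=y_1=v_2-v_1\ge0$. Then $y_2-\xi y_1=v_3-w$, where
$$
w=v_1+\xi y=v_2-(1-\xi)y .
$$
It suffices to prove
$$
y(\beta_3+|w|)\le\kappa(\xi)\bigl(\beta_3(\beta_1+\beta_2)+\beta_1\beta_2\bigr).
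$$
Since $y\le\beta_1+\beta_2$ and $\kappa(\xi)\ge1$, the worst case is $\beta_3=\beta_2$. By homogeneity, take $\beta_2=\beta_3=1$ and $\beta_1=\beta\le1$. We must show that $y(1+|w|)\le\kappa(\xi)(1+2\beta)$, where $y\le1+\beta$.

If $w\ge0$, then
$$
y(1+|w|)\le y\bigl(2-(1-\xi)y\bigr)\le1+\xi+2\xi(y-1)\le(1+\xi)(1+2\beta).
$$
The two sides of the middle inequality differ by $(1-\xi)(y-1)^2$.

If $w<0$, put $\xi'=\min(\xi,\frac12)$. Then
$$
y(1+|w|)\le y(1+\beta-\xi'y)\le(1-\xi')(1+\beta)^2\le\tfrac43(1-\xi')(1+2\beta),
$$
and $\frac43(1-\xi')\le\kappa(\xi)$.

(ii) By Lemma 5 and the Fact, every lattice in $X_\pi(\Lambda)$ comes from one of the two rings above. By Lemma 6, so does $\Lambda$ in the coordinates $(y_1,y_2-\xi y_1,z)$. Let $\nu$ be its value of $\operatorname{Nm}$ in these coordinates. Then $\det\Lambda\ge7\nu$, and $\nu$ is attained at every point corresponding to a unit.

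The ratios $\phi_2(\eta)/\phi_1(\eta)$ of the units $\eta$ are dense in $\mathbb R$. Indeed, $\phi_1$ and $\phi_2$ agree only on $\mathbb Q$. Thus $\log(\phi_2/\phi_1)$ is injective on the rank-two group of totally positive units, and its image is dense. A negative ratio also occurs, because both fields are cyclic and the displayed generators are units with conjugates of both signs.

Let $\mathbf b\in\mathcal C_\pi$, and consider the projection of $\mathcal K_{\mathbf b}$ to the $(y_1,y_2)$-plane. For a dense set of its points, some unit has the form $(\lambda y_1,\lambda y_2,z)$ in the coordinates (7), with $\lambda>0$. Since $\Lambda$ avoids $\mathcal K_{\lambda\mathbf b}$, we have $|z|\ge1/(\lambda^2\sigma(\mathbf b))$. Therefore
$$
\nu\ge\frac{|y_1(y_2-\xi y_1)|}{\sigma(\mathbf b)} .
$$
By continuity, this holds on the closure of the projection. Taking $(\beta_1,\beta_2,\beta_3)=(1,1,1)$ and $(y_1,y_2)=(2,2)$ gives $\nu\ge\frac43|1-\xi|$. Taking $\beta_2=\beta_3=1$, $\beta_1\to0$ and $(y_1,y_2)=(1,-1)$ gives $\nu\ge|1+\xi|$. ∎

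**Theorem 5.** Let $L=3$. The price of every nonempty set of rankings is given or bounded as follows.

| Case | Set $\Pi$ of possible rankings | Price |
|---|---|---|
| (a) | one ranking | $P_\Pi=8$ |
| (b) | the two rankings with a given most reliable channel | $P_\Pi=28/3$ |
| (c) | the two rankings with a given least reliable channel | $P_\Pi=21/2$ |
| (d) | any other set in which some channel is never last | $12\le P_\Pi\le14$ |
| (e) | any set in which every channel is last in some ranking | $P_\Pi\ge17$ |

In case (e), $P_\Pi=\infty$ if and only if $\mathrm{CSD}_3$ holds.

*Proof.* We use Theorem 1 throughout. For the upper bounds, we scale the lattice of $\mathbb Z[2\cos(2\pi/7)]$ to have $\operatorname{Nm}=\nu$ and determinant $7\nu$, and place it in the coordinates $(y_1,y_2-\xi y_1,z)$. By Lemma 9(i), it is $\{\pi\}$-admissible if $0\le\xi\le1$ and $\nu\ge\kappa(\xi)$.

For the lower bounds in (a)–(d), consider a $\Pi$-admissible lattice of determinant less than $12$. Lemma 9(ii) applies to each ranking, and Lemma 7 shows that all rankings give the same forms.

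(a) The minimum of $\kappa$ on $\mathbb R$ is $\kappa(1/7)=8/7$. Hence $P_\Pi=8$.

(b) Take $\Pi=\{(1,2,3),(1,3,2)\}$. The common forms must be $x_2-x_1$ and $x_3-x_1$, which corresponds to $\xi=0$ for both rankings. Both bounds equal $7\kappa(0)=28/3$.

(c) Take $\Pi=\{(1,2,3),(2,1,3)\}$. Forms with parameter $\xi$ for the first ranking have parameter $1-\xi$ for the second. We have $\max\{\kappa(\xi),\kappa(1-\xi)\}\ge3/2$, with equality at $\xi=1/2$. Hence $P_\Pi=21/2$.

(d) Suppose that channel $1$ is never last. The forms $x_2-x_1$ and $x_3-x_1$ correspond to $\xi=0$ when channel $1$ is first, and to $\xi=1$ when it is second. Hence $P_\Pi\le7\kappa(1)=14$.

Since $\Pi$ is not covered by (a)–(c), both $2$ and $3$ occur last, and $1$ is second in some ranking. A determinant below $12$ would force these same forms. Lemma 9(ii) would then give a determinant of at least $14$, a contradiction.

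(e) Each pair of channels is an initial segment of some ranking, so the tree condition fails. By Lemma 5, the Fact and Lemma 7, no $\Pi$-admissible lattice has determinant below $17$. The last claim follows from Theorem 3 and $P_\Pi\le P_{\Pi^*}$. ∎

### C. Many Moduli and the Common-Factor Design

Minkowski's first theorem, applied to the body $\sum_i|y_i|<L$, gives $\Delta_L\ge L^L/L!$. By Theorem 2, the price is therefore at least $\log_2e-o(1)\approx1.44$ bits per modulus, even for a known ranking.

In the other direction, Martinet [24] constructed totally real fields of infinitely many degrees $L$ with discriminant below $1059^L$. For these degrees, Theorem 2 gives $P_\Pi\le(2\sqrt{1059})^L$ under the tree condition. This is less than $6.1$ bits per modulus, however wide the window is. Class field towers are used in a similar way for fading channels in [11].

For comparison, the classical design [2] covers the window with a common factor $m>4KT$. Its dynamic range never exceeds the least common multiple of the moduli, which is at most $\prod_im_i/m^{L-1}$. At $\boldsymbol\tau=T\mathbf 1$, (4) gives $V(\boldsymbol\tau)\le L(3T)^{L-1}$. The loss of this design is thus at least $K^{L-1}/L$, for every $\Pi$.

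## VI. Conclusion

This paper studied moduli that must be chosen before the remainder error bound vector is known. On windows with a sufficiently large base level, one set of moduli stays within a constant factor of the packing bound whenever the reliability rankings are single-peaked on a tree. For arbitrary rankings, a polylogarithmic loss is achievable. For three moduli, we found the best constant exactly when the ranking, the best channel or the worst channel is known. For $L\ge3$, the necessity of the tree condition remains open, and we showed that it is equivalent to the Cassels–Swinnerton-Dyer conjecture in dimension $L$.
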